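# Splitting mixtures with an arbitrary number of classes and unknown symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider observations in $\mathbb R^d$ formed by a randomly switching mean and a symmetric noise of unknown law. The number of classes is unknown and may be infinite. Under a condition weaker than Cramér's, we prove that the whole model is identifiable if the share of abnormal observations is below $1/2$ and no two abnormal classes are mirror images about the ordinary one. If this share is below $1/3$, the true model is the one with the largest ordinary class, and it can be estimated by convex programming. Both constants and the mirror condition are sharp. The share and the ordinary mean are estimated at the rate $N^{-1/2}$ for finitely many classes under any symmetric noise. The same rate holds for a continuum of classes, separated from its mirror image, under noise of finite smoothness. The resulting classification rule attains the Bayes risk without labelled data. Models of growing dimension and switching regressions are treated last.

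## 1. Introduction

Brodsky and Darkhovsky (2017) posed the problem of sorting a sample into an arbitrary number of classes when the noise is symmetric but its law is unknown. For several classes they obtained a homogeneity test. Their consistent estimates concern two classes and use the noise density. Here we solve the estimation and classification problems for any number of classes, without that density, when ordinary observations form a majority.

We begin with what is known. Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) found identifiability conditions for mixtures of two or three translates of an unknown symmetric law. The latter authors estimate the mixing law by seeking one whose reflection, convolved with the data, gives a symmetric distribution. We use this device, in a Fourier form close to that of Butucea and Vandekerkhove (2014). In these papers the number of classes is given, and no explicit conditions are obtained beyond three classes.

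Results for more classes use additional information. Balabdaoui and Butucea (2014) assume a Pólya frequency density. Gassiat and Rousseau (2016) use serial dependence of the regimes. Gassiat, Le Corff and Lehéricy (2022) need two independent blocks of noise coordinates. Kalavasis et al. (2026) need a slowly decaying characteristic function.

Delaigle and Hall (2016) recover a mixing law from the phase of its characteristic function, assuming that it has the least variance among the laws with that phase. Recovery of one-sided minimum-phase signals from their phase is classical; see the discussion in Hayes, Lim and Oppenheim (1980). Our shifts need not be one-sided.

Arbitrarily shifted outliers are studied by Kotekal and Gao (2024) for Gaussian noise and by Diakonikolas et al. (2026) for known noise. Their target is the ordinary class alone. Xiang et al. (2026) study local false discovery rates under an unknown symmetric null. The idea of making the background component as large as possible appears in Patra and Sen (2016) and, for a symmetric background, in Arias-Castro and Jiang (2021).

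We address three problems.

*Identification.* We give sharp, explicit conditions under which the law of one observation determines the noise, all the classes and their weights. These conditions involve neither the number of classes nor the dimension.

*Estimation.* We construct estimates with exponential error bounds under mixing. For the share of abnormal observations, their rates cannot be improved in order even when the noise is known.

*Classification.* We estimate the risk of a decision rule from unlabelled data. For finitely many classes, this gives the usual excess risk bound of supervised learning.

Section 2 states the model. Section 3 contains the identifiability theorems, the method, the lower bounds and the classification results. Section 4 treats growing dimension and regressions. Most proofs are in the Appendix.

## 2. Problem statement

### 2.1. Change-in-mean model

For a finite signed measure $\nu$ on $\mathbb R^d$, we write $\|\nu\|$ for its total variation norm, $\nu_\pm$ for its positive and negative parts, and $\varphi_\nu$ for its Fourier transform. Its reflection is $\check\nu(\Gamma)=\nu(-\Gamma)$ and its odd part is $\nu^o=(\nu-\check\nu)/2$. We identify densities with measures.

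We observe
$$
x_i=\theta_i+\xi_i,\qquad i=1,\dots,N,
$$
where the class centre $\theta_i\sim G$ is independent of the noise $\xi_i\sim F_0$. Each $x_i$ has the law
$$
F=F_0*G,\qquad F_0=\check F_0. \tag{1}
$$
Any pair of probability laws $(F_0,G)$ satisfying (1) is a *representation* of $F$.

Let $p(G)$ be the mass of the largest atom of $G$. If $p=p(G)>1/2$, there is a unique way to write
$$
G=p\,\delta_\mu*(\delta_0+A),\qquad A\ge0,\quad A(\{0\})=0. \tag{2}
$$
Observations with $\theta_i=\mu$ are *ordinary*. The share of *abnormal* observations is $\epsilon=1-p$, and
$$
a:=\|A\|=\epsilon/(1-\epsilon).
$$
For $k$ abnormal classes with shifts $h_j$ and weights $\epsilon_j$, we have $A=\sum_j(\epsilon_j/p)\delta_{h_j}$. All of $\mu,\epsilon,A,F_0$ are unknown.

### 2.2. Mirror-free switchings

For $\nu\ge0$ put
$$
m(\nu)=\|\nu\wedge\check\nu\|.
$$
We call $\nu$ *mirror-free* if $m(\nu)=0$. We call the law (2) mirror-free if $A$ is.

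For finitely or countably many classes, this means that $h_i\ne-h_j$ for all $i,j$. In particular, it follows from the ordering $|h_1|<\dots<|h_k|$ assumed in Section 3.5 of Brodsky and Darkhovsky (2017). In general it means that the shifts lie in some Borel set $S$ with $S\cap(-S)=\emptyset$, for example $S=[-4,-3]\cup[1,2]$. The set $S$ is unknown.

The *mirror gap* is
$$
\Delta(G)=\inf\{|h+h'|:\ h,h'\in\operatorname{supp}A\},\qquad \inf\emptyset=\infty.
$$
It is positive for every mirror-free law with finitely many classes. A positive gap keeps the shifts away from zero, but imposes no separation between abnormal classes.

## 3. Main results

### 3.1. Assumptions

Call $F$ *regular* if $\varphi_F$ does not vanish identically on any ball. This holds under Cramér's condition, by analyticity. It also holds whenever $\varphi_F$ has no zeros. Regularity is used only for identifiability. For estimation we use the following conditions.

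**A1.** The law $G$ is supported by a known ball $\mathbb B=\{|x|\le R\}$.

**A2.** The $\psi$-mixing coefficients of $\{x_i\}$ satisfy
$$
K:=2+2\sum_{n\ge1}\min(2,\psi(n))<\infty.
$$
Here $\psi(n)$ is the supremum of $|\mathbf P(U\cap V)/(\mathbf P(U)\mathbf P(V))-1|$ over all $j$ and all non-null events $U\in\sigma(x_i,i\le j)$, $V\in\sigma(x_i,i\ge j+n)$.

The next condition is imposed only where stated. It holds, for example, for the Laplace law and the uniform law on a cube.

**A3 (finite smoothness).** For some $\gamma\ge1$ and $c_0,c_1,l_0>0$, the set
$$
\mathcal E=\{t:\ |\varphi_{F_0}(t)|\ge c_0(1+|t|)^{-\gamma}\}
$$
meets every cube of side $l_0$ in volume at least $c_1$.

We fix $t_0>0$ such that $\varphi_{F_0}(t)\ge1/2$ for $|t|\le t_0$. The method does not use $t_0$.

### 3.2. Identifiability

**Theorem 1.** *Let $F$ be regular.*

1) *$F$ has at most one mirror-free representation with $\epsilon<1/2$. More precisely, any two representations of the form (2), with shift measures $A$ and $B$, have the same centre $\mu$, and*
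$$
\|A-B\|\le\frac{m(A)+m(B)}{1-a}.
$$

2) *If $F$ has a mirror-free representation $(F_0,G)$ with $\epsilon<1/3$, then every other representation $(F_0',H)$ satisfies $p(H)<p(G)$.*

In part 2, the competing law $H$ is unrestricted. The next theorem shows that the conditions on $G$ are exact.

**Theorem 2.**

1) *Uniqueness in Theorem 1 fails if $\epsilon=1/2$ is allowed.*

2) *Let $G$ be any law with $\epsilon<1/3$ that is not mirror-free. For some symmetric $F_0$, the law $F_0*G$ is regular and has a mirror-free representation with a larger ordinary class.*

3) *For each $\epsilon\in(1/3,1/2)$ there are a mirror-free $G$ on the line, with six classes and abnormal share $\epsilon$, and a symmetric $F_0$ such that $F_0*G$ is regular and has a representation with a larger ordinary class.*

Thus, among laws with $\epsilon<1/3$, the mirror-free ones form a maximal identifiable family. Adding any one further law destroys identifiability.

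### 3.3. Method

Fix $\kappa>d/2$. Let $w$ be the probability density proportional to $(1+|t|)^{-2\kappa}$, and put $\|\nu\|_w^2=\int|\varphi_\nu|^2w\,dt$. Let $F_N$ be the empirical law of the sample.

1) For a probability law $H$ on $\mathbb B$, compute $\Psi_N(H)=\|(F_N*\check H)^o\|_w$. Explicitly,
$$
\Psi_N(H)^2=\int\Big(\frac1N\sum_{i=1}^N\int\sin\langle t,x_i-\theta\rangle\,H(d\theta)\Big)^2w(t)\,dt.
$$

2) Fix a tolerance $\tau>0$ and keep the laws with $\Psi_N(H)\le\tau$.

3) Among them, choose any maximizer $\hat G$ of one of the criteria
$$
J_1(H)=p(H),\qquad J_2(H)=\min\{p(H)-1/2,\ \Delta(H)\}.
$$
We set $J_2(H)=0$ if $p(H)\le1/2$.

4) Read off $\hat\epsilon,\hat\mu,\hat A$ from (2). If no law kept in step 2 has an atom of mass above $1/2$, use $\hat G=\delta_0$.

We consider two cases.

- **Case I.** $G$ is mirror-free, $\epsilon<1/3$, and the criterion is $J=J_1$.
- **Case II.** $\Delta(G)>0$, $\epsilon<1/2$, and the criterion is $J=J_2$.

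In Case I, each candidate position of the main atom gives a convex programme, with a linear objective and one quadratic constraint. One may restrict $H$ to a grid and use tolerance $2\tau$. Indeed, rounding $G$ cannot reduce its largest atom, and it changes $\Psi_N$ by at most $\tau$ when the mesh is a suitable power of $\tau$. In fixed dimension, the number and size of these programmes are polynomial in $1/\tau$.

Put $\Omega_\tau=\{\|F_N-F\|_w\le\tau\}$. Weak convergence of laws on $\mathbb B$ is metrized by the norm
$$
\|\nu\|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\ f\in C^2(\mathbb R^d),\ |f|,|\nabla f|,|\nabla^2f|\le1\Big\}.
$$

**Theorem 3.** *Assume A1, A2, and Case I or II. Let $F_0$ be any symmetric law. Then*
$$
\mathbf P(\Omega_\tau)\ge1-2\exp\{-N\tau^2/(2K^2)\}. \tag{3}
$$
*For each $\eta>0$ there is $\tau_0>0$ such that, for $\tau\le\tau_0$,*
$$
|\hat\epsilon-\epsilon|+|\hat\mu-\mu|+\|\hat G-G\|_*\le\eta\quad\text{on }\Omega_\tau.
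$$
*With $\tau=N^{-1/2}\ln N$, the estimates are strongly consistent.*

The dependence between observations enters only through (3).

**Theorem 4.** *Under the assumptions of Theorem 3, let $\Delta(G)>0$. There are $\tau_0,c,C>0$ such that the following bounds hold on $\Omega_\tau$ for $\tau\le\tau_0$.*

1) *For any noise and any number of classes,*
$$
|\hat\epsilon-\epsilon|+|\hat\mu-\mu|\le\tau^{c/\ln\ln(1/\tau)}.
$$

2) *Under A3, for any number of classes,*
$$
|\hat\epsilon-\epsilon|+|\hat\mu-\mu|\le C\tau.
$$

3) *For finitely many classes and any noise,*
$$
|\hat\epsilon-\epsilon|+|\hat\mu-\mu|+\|\hat G-G\|_*\le C\tau.
$$

*The constants depend only on $d,R,\kappa,t_0$ and on lower bounds for $\Delta(G)$ and for the distance from $\epsilon$ to its threshold, $1/3$ or $1/2$. In part 2 they also depend on the constants of A3. In part 3 they also depend on the least distance between class centres.*

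At a fixed confidence level one takes $\tau\asymp N^{-1/2}$. The same estimate serves in all three parts.

The individual classes can also be recovered. Let $\tilde k$ be the least integer such that some law on $\mathbb B$ with at most $\tilde k+1$ atoms lies within $\sqrt\tau$ of $\hat G$ in $\|\cdot\|_*$. Let $\tilde G$ be a closest such law.

**Corollary.** *In part 3, suppose that there are $k$ abnormal classes. For sufficiently small $\tau$, on $\Omega_\tau$ we have $\tilde k=k$, and all weights and centres of $\tilde G$ have errors at most $C\tau$. The constants may now depend on $G$.*

### 3.4. Asymptotic optimality

Here the observations are independent, and $\epsilon_N$ is an arbitrary estimate.

**Theorem 5.**

1) *Consider two classes, with the noise, the centres and all labels known. For $0<z\le1/40$,*
$$
\sup_{1/5\le\epsilon\le1/4}\mathbf P\{|\epsilon_N-\epsilon|\ge z\}\ge\tfrac14e^{-25Nz^2}.
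$$

2) *Let $d=1$, and let $\mu=0$ and $F_0=\mathcal N(0,1)$ be known. For an absolute constant $C$ and all large $N$,*
$$
\sup_G\mathbf P\{|\epsilon_N-\epsilon|\ge N^{-C/\ln\ln N}\}\ge\frac1{4e},
$$
*where the supremum is over laws with $\epsilon\le1/4$ and shifts in $[1,2]$.*

**Proof.** By the Bretagnolle–Huber inequality, every test between two laws at Kullback–Leibler divergence $I$ has an error probability of at least $e^{-I}/4$.

For part 1, compare $\epsilon=1/5+2z$ with $\epsilon=1/5$. The divergence per labelled observation is that of two Bernoulli laws. It is at most their $\chi^2$ distance, which is $25z^2$.

For part 2 we match moments. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the nodes $y_j=1+j/n$. The measure
$$
\nu=\delta_0-\sum_j\ell_j(0)\delta_{y_j}
$$
annihilates polynomials of degree at most $n$, and
$$
\|\nu\|\le1+\sum_j\frac{(2n)^n}{j!(n-j)!}\le1+(4e)^n.
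$$
The laws $G_\pm=\frac34\delta_0+\nu_\pm/(2\|\nu\|)$ belong to the stated family. Their abnormal shares differ by $1/(2\|\nu\|)$.

Let $f_0$ be the standard normal density and $\lambda=G_+-G_-$. Since $f_0*G_-\ge\frac34f_0$,
$$
\chi^2(F_0*G_+,F_0*G_-)\le\frac43\int\frac{(f_0*\lambda)^2}{f_0}
=\frac43\iint e^{yy'}\lambda(dy)\lambda(dy')\le\frac13\sum_{l>n}\frac{4^l}{l!}.
$$
For $n=\lceil2\ln N/\ln\ln N\rceil$ and large $N$, this is at most $1/N$. The divergence between the two samples is then at most $1$. ∎

Thus, for $\epsilon$, the exponent $Nz^2$ given by parts 2 and 3 of Theorem 4 has the optimal order. The slower rate of part 1 is optimal up to the constant $c$, even for known noise. Rates of this kind also occur in Tai and Aragam (2023).

### 3.5. Classification without labels

The ordinary observations contribute the measure $P_0=p\,\delta_\mu*F_0$ to $F$. The rule that declares $x$ ordinary when $x\in\Gamma$ has error probability
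$$
\mathcal R(\Gamma)=p+F(\Gamma)-2P_0(\Gamma).
$$
Since $F=P_0*(\delta_0+A)$, we estimate $P_0$, and with it the noise law, by
$$
\hat P_0=F_N*\sum_{n\ge0}(-\hat A)^{*n}.
$$

Let $\mathcal C$ be a translation-invariant family of Borel sets, and put $\|\nu\|_{\mathcal C}=\sup_{\Gamma\in\mathcal C}|\nu(\Gamma)|$. Choose $\hat\Gamma\in\mathcal C$ to minimize $F_N(\Gamma)-2\hat P_0(\Gamma)$ to within $\tau$.

**Theorem 6.** *Under the assumptions of Theorem 3, let $F_0$ have a density $f_0$. For sufficiently small $\tau$, on $\Omega_\tau$,*
$$
\|\hat P_0-P_0\|_{\mathcal C}+\mathcal R(\hat\Gamma)-\inf_{\Gamma\in\mathcal C}\mathcal R(\Gamma)
\le C\big(\|F_N-F\|_{\mathcal C}+e(\tau)\big). \tag{4}
$$
*Here $C$ and $e(\cdot)$ do not depend on $N$ or $\mathcal C$, and $e(\tau)\to0$ as $\tau\to0$. Moreover:*

1) *Let $\tau=N^{-1/2}\ln N$, and let $\mathcal C$ consist of the unions of at most $N^{1/3}$ disjoint boxes. Then $\mathcal R(\hat\Gamma)$ converges almost surely to the Bayes risk.*

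2) *Assume A3, $\Delta(G)>0$, and that $f_0$ lies in the Besov space $B^s_{1,\infty}$ with $0<s\le\gamma$. Then one may take $e(\tau)=\tau^{s/(\gamma+\kappa)}$, with $C$ independent of the number of classes.*

3) *Assume that there are $k+1$ classes and that $f_0$ has bounded variation. With $\tilde G$ in place of $\hat G$, one may take $e(\tau)=\tau$. The same excess risk bound is attained for classification into all $k+1$ classes, up to their numbering, by partitions with cells in $\mathcal C$.*

For independent observations and a family of Vapnik–Chervonenkis dimension $V$, part 3 gives excess risk of order $\sqrt{V/N}$. This is the usual bound for labelled data. In part 2, Laplace noise on the line has $s=\gamma=2$. Whenever $s=\gamma$, taking $\kappa$ near $d/2$ brings the exponent of $N$ in $e(N^{-1/2})$ arbitrarily close to that of the classical density estimation rate $N^{-s/(2s+d)}$.

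## 4. Multivariate models

### 4.1. Growing dimension

To make the constants independent of $d$, replace $\Psi_N(H)$ by
$$
\sup_{|t|\le1}\big|\operatorname{Im}\big(\varphi_{F_N}(t)\overline{\varphi_H(t)}\big)\big|.
$$
Let $\pi_u\nu$ be the image of $\nu$ under $x\mapsto\langle u,x\rangle$.

**Theorem 7.** *Assume A1 and Case I, with $k$ abnormal classes. Let the observations be independent, and let the noise covariance matrix be at most the identity. Take*
$$
\tau=8\sqrt{(d+R^2)/N}+\sqrt{2z/N},\qquad z>0.
$$
*Then, with probability at least $1-e^{-z}$,*
$$
|\hat\epsilon-\epsilon|+|\hat\mu-\mu|+\sup_{|u|=1}\|\pi_u(\hat G-G)\|_*\le C\tau.
$$
*The constant depends only on $k$, $R$, $\Delta(G)$, $1/3-\epsilon$ and the least distance between class centres.*

The order $\sqrt{d/N}$ is already needed to estimate the mean of a homogeneous Gaussian sample.

### 4.2. Switching regressions

Consider
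$$
y=\langle X,\beta\rangle+u,
$$
where $\beta\sim G$ is independent of $(X,u)$. The law of $u$ given $X$ is symmetric and may depend on $X$ arbitrarily.

**Theorem 8.** *Suppose that $\mathbf P\{\langle X,h\rangle=0\}=0$ for every $h\ne0$, and that the law of $y$ given $X$ is almost surely regular. Among countably supported mirror-free laws with $\epsilon<1/2$, the joint law of $(X,y)$ determines $G$. It also determines the conditional noise law.*

If each coefficient switches between its ordinary value and one other value, all shifts lie in a single orthant. The mirror condition then holds automatically for all $2^d$ regimes.

## Conclusion

A majority of ordinary observations and the absence of mirror pairs suffice to split a mixture with unknown symmetric noise, whatever the number of classes. The exact threshold is $1/2$ for identifiability and $1/3$ for recovery by the largest ordinary class. Between these values our estimate needs a positive mirror gap and is not given by convex programming. Mixtures without a majority class lie outside this theory.

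## Appendix. Proofs of theorems

Let $G$ have the form (2). We write a second law $H$ with $q=p(H)>1/2$ as
$$
H=q\,\delta_{\mu+v}*(\delta_0+B),\qquad b=\|B\|<1.
$$
Put
$$
W=(H*\check G)^o,\qquad D=\delta_v*(\delta_0+B)-(\delta_0+A),\qquad L\nu=(\nu+\nu*\check A)^o.
$$
Since $(\delta_0+A)*(\delta_0+\check A)$ is symmetric,
$$
LD=W/(pq). \tag{5}
$$

**Lemma 1.** *Every finite signed measure $\nu$ satisfies*
$$
\|\nu\|=\|\nu^o\|+m(\nu_+)+m(\nu_-), \tag{6}
$$
$$
(1-a)\|\nu\|\le\|L\nu\|+m(\nu_+)+m(\nu_-). \tag{7}
$$

**Proof.** For real $s,s'$,
$$
\tfrac12(|s|+|s'|)=\tfrac12|s-s'|+\min(s_+,s'_+)+\min(s_-,s'_-).
$$
Apply this to the densities of $\nu$ and $\check\nu$ with respect to $|\nu|+|\check\nu|$, and integrate. This gives (6). Next, $\nu^o=L\nu-(\nu*\check A)^o$, so $\|\nu^o\|\le\|L\nu\|+a\|\nu\|$. Substitution in (6) gives (7). ∎

The next lemma is a quantitative form of Lagrange's argument for mean motion.

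**Lemma 2.** *If $v\ne0$, there is $t$ with $|t|\le3\pi/(2|v|)$ and $|\varphi_W(t)|\ge(2p-1)(2q-1)$.*

**Proof.** We have $\varphi_W=i\operatorname{Im}(\varphi_H\overline{\varphi_G})$ and $|\varphi_H\varphi_G|\ge(2p-1)(2q-1)$. Both $1+\varphi_A$ and $1+\varphi_B$ have positive real part. On the ray $t=sv/|v|$, a continuous argument of $\varphi_H\overline{\varphi_G}$ is therefore
$$
s|v|+\operatorname{Arg}(1+\varphi_B(t))-\operatorname{Arg}(1+\varphi_A(t)).
$$
It is zero at $s=0$ and always exceeds $s|v|-\pi$. Hence it equals $\pi/2$ for some $s\le3\pi/(2|v|)$. ∎

### Theorem 1. Proof.

First suppose that $W=0$. Lemma 2 gives $v=0$. Then $D=B-A$, so $D_+\le B$ and $D_-\le A$. By (5) and (7),
$$
(1-a)\|B-A\|\le m(A)+m(B). \tag{8}
$$
If also $q\ge p$, then $D(\mathbb R^d)=b-a\le0$. Hence $m(D_+)\le\|D_+\|\le\|D\|/2$, and (7) gives
$$
(1/2-a)\|B-A\|\le m(A). \tag{9}
$$
This half-mass step is familiar from $L^1$ recovery (Donoho and Stark, 1989).

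Now let $F=F_0*G=F_0'*H$ be two representations. The law $F*\check H=F_0'*H*\check H$ is symmetric, so $\varphi_{F_0}\varphi_W=0$. By regularity, $\varphi_{F_0}\ne0$ on a dense set, and thus $W=0$.

Part 1 follows from (8). Note that $H=G$ forces $F_0'=F_0$, because $\varphi_G$ has no zeros. In part 2 we have $a<1/2$. If $p(H)\ge p(G)$, then (9) applies and gives $H=G$. ∎

### Theorem 2. Proof.

For part 1, the law $G=(\delta_0+\delta_h)/2$ is symmetric about $h/2$. Hence $F_0*G$ also has a representation with a single class.

For the other parts we need the following fact.

*For every finite signed measure $D_0$ there is $E\ge0$ such that*
$$
L(D_0+E)=0,\qquad \|E\|\le\|LD_0\|/(1-a). \tag{10}
$$

Indeed, odd measures $\nu,\nu'$ satisfy $(2\nu_+)^o=\nu$ and $\|2\nu_+-2\nu'_+\|=\|\nu-\nu'\|$. So the map
$$
E\mapsto2\big[-LD_0-(E*\check A)^o\big]_+
$$
is a contraction with constant $a$. Its fixed point satisfies $LE=-LD_0$ and $\|E\|\le\|LD_0\|+a\|E\|$, which proves (10).

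Take $\mu=0$. If $A+D_0\ge0$, put $B=A+D_0+E$ and $H=(\delta_0+B)/(1+b)$. Then $H*\check G$ is symmetric. Whenever this is so and $b<1$, the identity
$$
(H*\check G)*G=(G*\check G)*H
$$
gives two representations of a law whose characteristic function has no zeros. It remains to obtain $b<a$, with $B$ mirror-free in part 2.

*Part 2.* Take $D_0=-(A\wedge\check A)$. This measure is even, so $\|LD_0\|\le a\,m(A)$. With $\zeta=a/(1-a)<1$, we get
$$
b\le a-(1-\zeta)m(A),\qquad \|B-A\|\le2m(A).
$$
Iterate this step, starting from $A_0=A$. The masses $\|A_n\|$ decrease, so the same $\zeta$ serves at every step, and $\sum_nm(A_n)<\infty$. Thus $A_n$ converges in total variation to a mirror-free measure $A_\infty$ with $\|A_\infty\|<a$. Every step preserves $\operatorname{Arg}(1+\varphi_{A_n})$. Therefore the law $H$ built from $A_\infty$ makes $H*\check G$ symmetric.

*Part 3.* Here $1/2<a<1$. Choose $c\in(1/2,a)$ close to $a$, and define the small number $\eta>0$ by $a=c+2\eta(c+c^2)$. Let $S=-c\delta_3+\delta_4-c\delta_5$ and
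$$
\begin{aligned}
D_0&=\eta(\delta_0+c\delta_1)*(S+\check S)\\
&=\eta\big[(1-c^2)(\delta_4+\delta_{-4})-c(\delta_3+\delta_{-5})-c^2(\delta_6+\delta_{-2})\big].
\end{aligned}
$$
The measure $A=c\delta_1+(D_0)_-$ has mass $a$ and support $\{1,-2,3,-5,6\}$. It is mirror-free, and $A+D_0\ge0$.

Since $D_0*(\delta_0+c\delta_{-1})$ is symmetric, $\|LD_0\|\le\|D_0\|^2=O(\eta^2)$. By (10),
$$
b-a=2\eta(1+c)(1-2c)+O(\eta^2),
$$
which is negative for $c$ close enough to $a$. ∎

### Theorem 3. Proof.

Regard $Y_j=e^{i\langle\cdot,x_j\rangle}-\varphi_F$ as an element of $L^2(w)$, with norm at most $2$. Let $\mathbf E_l$ denote conditional expectation given $x_1,\dots,x_l$. By the definition of $\psi$, the norm of $\mathbf E_lY_j$ is at most $\min(2,\psi(j-l))$ for $j>l$. Hence the martingale differences $(\mathbf E_l-\mathbf E_{l-1})\sum_jY_j$ have norm at most $K$.

A Hilbert space martingale starting from zero, with $N$ increments bounded by $K$, exceeds $z$ in norm with probability at most $2\exp\{-z^2/(2NK^2)\}$ (Pinelis, 1994, Theorem 3.5). This proves (3).

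The set in step 2 is weakly compact, and both criteria are upper semicontinuous. Indeed, let $H_n\to H$, and pass to a subsequence along which the positions and masses of the largest atoms converge. The limiting position carries at least the limiting mass under $H$. If $J_2(H_n)\ge c>0$, the remaining support stays at distance at least $c/2$ from the main atom. In that case the limiting mass is exactly $p(H)$, and $\Delta(H)\ge c$. In particular, maximizers exist.

We have $(F*\check H)^o=-F_0*W$, and this vanishes for $H=G$. Also,
$$
\big|\Psi_N(H)-\|F_0*W\|_w\big|\le\|F_N-F\|_w.
$$
So on $\Omega_\tau$ the law $G$ passes step 2, and $H=\hat G$ satisfies
$$
J(H)\ge J(G),\qquad \|F_0*W\|_w\le3\tau. \tag{11}
$$
The factor $3$ also covers the grid version. It follows that $q$ is bounded away from $1/2$, and that
$$
\int_{|t|\le t_0}|\varphi_W|^2dt\le C\tau^2. \tag{12}
$$

Let $H_n$ satisfy (11) with $\tau_n\to0$, and let $H$ be a weak limit point. Then $J(H)\ge J(G)$, and $\varphi_W$ vanishes near zero. Since $W$ has bounded support, $W=0$. By (9) in Case I and (8) in Case II, $H=G$.

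Thus $H_n\to G$. Any limit point of the main atoms carries $G$-mass above $1/2$, so $v_n\to0$. We also have $q_n\to p$. In Case I this follows from $q_n\ge p$ and semicontinuity, and in Case II it was shown above. Consequently,
$$
B_n\to A\quad\text{weakly}. \tag{13}
$$
The sequence $H_n$ was arbitrary, so the bound on $\Omega_\tau$ follows. Strong consistency follows from (3) and the Borel–Cantelli lemma. ∎

### Theorem 4. Proof.

Let $H$ satisfy (11). Fix $0<\Delta_*\le J_2(G)$ and put $r_0=\Delta_*/10$. In both cases $p,q\ge1/2+\Delta_*$. We use the fact that smoothing below the scale of the mirror gap preserves the mirror condition.

**Lemma 3.** *Let $|v|\le r_0$. Let $\rho$ be a smooth even probability density supported by $\{|x|\le r_0\}$. Then*
$$
\|\rho*D\|\le C\big(\|\rho*W\|+|v|^2\|\nabla^2\rho\|_{L^1}\big), \tag{14}
$$
$$
|v|+|b-a|\le C\|\rho*D\|, \tag{15}
$$
*where $C$ does not depend on $\rho$.*

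**Proof.** Write
$$
E=\rho*D=\lambda+\rho*\delta_v*B-\rho*A,\qquad \lambda=\rho*(\delta_v-\delta_0).
$$
The measure $\lambda$ is supported by the symmetric set $U=\{|x|\le2r_0\}$. The measure $\rho*A$ is mirror-free and vanishes on $U$. Since $E_-\le\lambda_-+\rho*A$, we obtain $m(E_-)\le m(\lambda_-)$.

In Case II, $\Delta(H)\ge\Delta_*$, and the same reasoning gives $m(E_+)\le m(\lambda_+)$. In Case I, $E(\mathbb R^d)=b-a\le0$, so $m(E_+)\le\|E\|/2$.

By (6),
$$
m(\lambda_+)+m(\lambda_-)\le\|\lambda-\lambda^o\|
=\tfrac12\|\rho*(\delta_v+\delta_{-v}-2\delta_0)\|\le\tfrac12|v|^2\|\nabla^2\rho\|_{L^1}.
$$
Since $LE=\rho*W/(pq)$, inequality (7) now gives (14).

Next, $|b-a|=|E(\mathbb R^d)|\le\|E\|$. On $U$, the measure $E-\lambda$ is nonnegative and has mass $E(U)$. Hence $\|\lambda\|\le2\|E\|$. Finally, $|v|=|\int x\,\lambda(dx)|\le2r_0\|\lambda\|$. This proves (15). ∎

Fix a smooth even probability density $\rho_1$ supported by $\{|x|\le r_0/2\}$. Let $\rho=\rho_1*\sigma$, where $\sigma$ is any symmetric probability law on that ball. Then $\|\nabla^2\rho\|_{L^1}\le\|\nabla^2\rho_1\|_{L^1}$. If $|v|$ is below a suitable constant $v_0$, inequality (15) absorbs the last term of (14). As $|q-p|\le|b-a|$, we get
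$$
|v|+|q-p|+\|\rho*D\|\le C\|\rho*W\|\le C'\|\varphi_\rho\varphi_W\|_{L^2}. \tag{16}
$$
The last inequality uses bounded support, the Cauchy–Schwarz inequality and Plancherel's theorem.

*Localization of the centre.* The real function $g=\varphi_W/i$ has directional derivatives of order $n$ bounded by $(2R)^n$. Its Lipschitz bound and (12) give
$$
\sup_{|t|\le t_0}|g(t)|\le C\tau^{2/(d+2)}.
$$
On each ray from the origin, interpolate $g$ at the distances $jt_0/n$, $0\le j\le n$. For $T\ge t_0$, Lagrange's formula with remainder yields
$$
\sup_{|t|\le T}|g(t)|\le C\tau^{2/(d+2)}(2eT/t_0)^n+\frac{(2RT)^{n+1}}{(n+1)!}.
$$
Take $T=n/(2e^2R)$ and $n=\lfloor c\ln(1/\tau)/\ln\ln(1/\tau)\rfloor$, with $c$ small. For small $\tau$,
$$
\sup_{|t|\le T}|\varphi_W(t)|\le2e^{-n}. \tag{17}
$$
Since $(2p-1)(2q-1)\ge4\Delta_*^2$, Lemma 2 gives $|v|\le3\pi/(2T)\le v_0$ for $\tau\le\tau_0$. Thus (16) applies.

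*Part 1.* Put $\alpha=r_0/(2\sqrt d)$ and $l=\lfloor\alpha T/(e\sqrt d)\rfloor$. Let $\sigma$ be the $l$-fold convolution of the uniform law on $[-\alpha/l,\alpha/l]^d$. For $|t|\ge T$,
$$
|\varphi_\sigma(t)|\le\big(l\sqrt d/(\alpha T)\big)^l\le e^{-l}.
$$
Together with (17), this bounds the right side of (16) by $Ce^{-c'n}$, as required.

*Part 2.* We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). If a set $\mathcal E$ has the volume property in A3, then $\|g\|_{L^2}\le C\|g\|_{L^2(\mathcal E)}$ for all $g\in L^2$ with spectrum in a fixed ball. The constant depends only on $d,c_1,l_0$ and that ball.

For $0<r\le1$, put $\rho_r(x)=r^{-d}\rho_1(x/r)$. Applying the theorem to $\varphi_{\rho_r}\varphi_W$ gives
$$
\|\rho_r*W\|\le C\|F_0*W\|_w\,\sup_t|\varphi_{\rho_1}(rt)|(1+|t|)^{\gamma+\kappa}\le C\tau r^{-\gamma-\kappa}. \tag{18}
$$
Now use (16) with $\rho=\rho_1$.

*Part 3.* Let $\mu_0,\dots,\mu_k$ be the class centres. Choose $r\le r_0/2$ so that the balls $U_j=\{|x-\mu_j|\le4r\}$ are disjoint. Choose $\rho=\rho_1$ supported by $\{|x|\le r\}$. We first prove that
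$$
\|H-G\|_*\le C\|\rho*(H-G)\|. \tag{19}
$$
The argument uses locally quadratic test functions, as in super-resolution (Candès and Fernandez-Granda, 2013).

Put $s(x)=\min_j|x-\mu_j|$, $g=\min(s^2,16r^2)$ and $M=\int|x|^2\rho(x)dx\le r^2$. Where $s\le3r$, we have $\rho*g=s^2+M$. Elsewhere $\rho*g\ge4r^2$. Therefore
$$
\int\min(s^2,r^2)\,dH\le\int\rho*g\;d(H-G)\le16r^2\|\rho*(H-G)\|.
$$

Given a test function $f$ for $\|\cdot\|_*$, let $f_1$ equal its first-order Taylor polynomial at $\mu_j$ on each $U_j$, and zero elsewhere. Then $f_1$ is bounded, and $\rho*f_1=f_1$ where $s\le3r$. Hence $|f-\rho*f_1|\le C\min(s^2,r^2)$ everywhere. Integrating $f=\rho*f_1+(f-\rho*f_1)$ against $H-G$ proves (19).

We have
$$
H-G=\delta_\mu*\big(qD+(q-p)(\delta_0+A)\big),\qquad W=((H-G)*\check G)^o.
$$
So (16) and (19) give
$$
\|W\|_*\le\|H-G\|_*\le C_1\|\rho*W\|. \tag{20}
$$

We claim that every finite signed measure $\nu$ on $\{|x|\le2R\}$ with $\|\nu\|_*\le C_1\|\rho*\nu\|$ satisfies
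$$
\|\rho*\nu\|^2\le C\int_{|t|\le t_0}|\varphi_\nu|^2dt. \tag{21}
$$
Otherwise there are such measures $\nu_n$ with $\|\rho*\nu_n\|=1$ for which the integral tends to zero. The bound $\|\nu_n\|_*\le C_1$ gives $|\varphi_{\nu_n}(t)|\le C(1+|t|)^2$ on $\mathbb R^d$. Testing against exponentials multiplied by a fixed cutoff shows that the entire functions $\varphi_{\nu_n}$ are locally bounded on $\mathbb C^d$.

By Montel's theorem, a subsequence converges locally uniformly. Its limit vanishes on a real ball, and hence everywhere. Dominated convergence now gives $\|\rho*\nu_n\|\le C\|\varphi_\rho\varphi_{\nu_n}\|_{L^2}\to0$, a contradiction.

By (12), (20) and (21), $\|\rho*W\|\le C\tau$. Inequalities (16) and (20) finish the proof. ∎

### Corollary. Proof.

The laws on $\mathbb B$ with at most $k$ atoms form a compact set that does not contain $G$. Since $\|\hat G-G\|_*\le C\tau$, for small $\tau$ we get $\tilde k=k$ and $\|\tilde G-G\|_*\le2C\tau$. Each ball $\{|x-\mu_j|\le r\}$ then contains exactly one atom of $\tilde G$. Test against $1$ and the coordinates of $x-\mu_j$, multiplied by a smooth cutoff that equals $1$ on this ball and is supported by $U_j$. This gives the stated bounds. ∎

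### Theorem 6. Proof.

With $B=\hat A$,
$$
(\hat P_0-P_0)*(\delta_0+B)=F_N-F+P_0*(A-B).
$$
Translation invariance gives $\|\nu*\lambda\|_{\mathcal C}\le\|\nu\|_{\mathcal C}\|\lambda\|$. Hence
$$
\|\hat P_0-P_0\|_{\mathcal C}\le\frac{\|F_N-F\|_{\mathcal C}+\|F_0*(B-A)\|}{1-b}.
$$
The denominator is bounded away from zero. The excess risk is at most $2\|F_N-F\|_{\mathcal C}+4\|\hat P_0-P_0\|_{\mathcal C}+\tau$. So (4) holds with
$$
e(\tau)=\tau+\sup\|F_0*(B-A)\|,
$$
where the supremum is over the laws satisfying (11). By (13), this tends to zero when $f_0$ is continuous with compact support. Approximation in $L^1$ extends this to every density.

*Part 1.* The martingale bound used for (3) also applies to the indicator of a box. The marginal quantiles of $F$ at levels $j/N$ generate at most $(N+1)^{2d}$ boxes. These bracket every box to within $F$-measure $2d/N$. A union bound shows that the uniform error over boxes is $O(\sqrt{\ln N/N})$ almost surely. Thus $\|F_N-F\|_{\mathcal C}\to0$. Finite disjoint unions of boxes approximate the Bayes set in $F$-measure, so the assertion follows from (4).

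*Part 2.* We have $B-A=D-(\delta_v-\delta_0)*(\delta_0+B)$ and $|v|\le C\tau$. By (14) and (18),
$$
\|\rho_r*(B-A)\|\le C(\tau r^{-\gamma-\kappa}+\tau^2r^{-2}+\tau r^{-1}).
$$
The left side is also at most $2$. Since $\gamma\ge1$, it is at most $C\min(1,\tau r^{-\gamma-\kappa})$.

The Besov condition gives a decomposition $f_0=\sum_{j\ge0}g_j$, where $\|g_j\|_{L^1}\le C2^{-js}$ and $g_j$ has spectrum in $\{|t|\le2^j\}$. Take a smooth cutoff $\chi$ equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. As $r_0\le1/20$, the function $\varphi_{\rho_1}$ is positive on its support.

Define $\lambda_j$ by $\varphi_{\lambda_j}(t)=(\chi/\varphi_{\rho_1})(2^{-j}t)$. Then $\|\lambda_j\|$ does not depend on $j$, and $g_j=g_j*\lambda_j*\rho_{2^{-j}}$. Consequently,
$$
\|F_0*(B-A)\|\le C\sum_{j\ge0}2^{-js}\min\big(1,\tau2^{j(\gamma+\kappa)}\big)\le C\tau^{s/(\gamma+\kappa)}.
$$

*Part 3.* Write $\delta_0+A=\sum_{j=0}^ka_j\delta_{h_j}$, and use tildes for the corresponding quantities of $\tilde G$. Bounded variation gives $\|F_0*(\delta_h-\delta_{h'})\|\le C|h-h'|$. By the Corollary,
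$$
\|F_0*(\tilde a_j\delta_{\tilde h_j}-a_j\delta_{h_j})\|\le C\tau.
$$
This gives (4) with $e(\tau)=\tau$.

Class $j$ contributes the measure $P_j=a_j\delta_{h_j}*P_0$ to $F$. Its estimate $\hat P_j=\tilde a_j\delta_{\tilde h_j}*\hat P_0$ satisfies
$$
\|\hat P_j-P_j\|_{\mathcal C}\le C(\|F_N-F\|_{\mathcal C}+\tau).
$$
A partition $(\Gamma_0,\dots,\Gamma_k)$ has risk $1-\sum_jP_j(\Gamma_j)$. Any partition that maximizes $\sum_j\hat P_j(\Gamma_j)$ to within $\tau$ therefore has the stated excess risk. ∎

### Theorem 7. Proof.

Let $Z=\sup_{|t|\le1}|\varphi_{F_N}(t)-\varphi_F(t)|$. Symmetrization and the contraction inequality, applied to $\sin$ and $\cos-1$, give
$$
\mathbf EZ\le8\sqrt{\mathbf E|x_1|^2/N}\le8\sqrt{(d+R^2)/N}.
$$
Changing one observation changes $Z$ by at most $2/N$. By McDiarmid's inequality, $Z\le\tau$ with probability at least $1-e^{-z}$.

On this event, $H=\hat G$ has $q\ge p$. Since $\varphi_{F_0}(t)\ge1-|t|^2/2$, we also have $|\varphi_W(t)|\le4\tau$ for $|t|\le1$.

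Fix a unit vector $u$, and project $G$ and $H$ orthogonally onto the span of $h_1,\dots,h_k,u$. This space has dimension at most $k+1$, and the shifts of $G$ are unchanged. The largest atom of the projected $H$ lies at the projection of $\hat\mu$ and has mass $q'\ge q\ge p$.

Part 3 of Theorem 4 used only $J(H)\ge J(G)$ and (12), so it applies to the projected laws. It bounds each of $q'-p$, $|\langle u,\hat\mu-\mu\rangle|$ and $\|\pi_u(\hat G-G)\|_*$ by $C\tau$, uniformly in $u$ and $d$. For $\tau>\tau_0$, the assertion holds after enlarging $C$. ∎

### Theorem 8. Proof.

Let $G$ and $H$ give the same law of $(X,y)$. Their atoms generate a countable subgroup of $\mathbb R^d$. For almost every value $x$ of $X$, the map $\beta\mapsto\langle x,\beta\rangle$ is injective on this subgroup.

The images of $G$ and $H$ under this map are therefore mirror-free, with unchanged abnormal shares. Both represent the regular law of $y$ given $X=x$. By Theorem 1, these images coincide, and so do the conditional noise laws. Injectivity gives $G=H$. ∎
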